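\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,paralist}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\e}{{\mathrm e}}
\newcommand{\polylog}{\operatorname{polylog}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[Convolutional $\ell_1$ minimization in nearly linear time]{A randomized nearly linear time approximation algorithm for $\ell_1$ minimization with arbitrary periodic convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimization of a sum of pixelwise norms of $Dx-b$, with an optional quadratic data term and linear constraints. All operators are periodic convolutions on a grid of $N$ pixels, with fixed dimension and a bounded number of channels. Given an upper bound $U$ on the optimal value, a randomized algorithm reaches error $\epsilon U$ with high probability in $\widetilde O(N/\epsilon)$ real arithmetic operations. Nothing is assumed about the supports or spectra of the kernels. In particular, TV-L1 deblurring with any periodic blur, and basis pursuit from any set of discrete Fourier coefficients, can be solved to relative error $\epsilon$ at this cost. The usual bound for shrinkage and FFT methods is $\widetilde O(N^{3/2}/\epsilon)$. The main step is a damped greedy coordinate descent whose updates take polylogarithmic amortized time, although each of them may change the gradient at every pixel.
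\end{abstract}

\maketitle

\section{Introduction}
Total variation (TV) restoration \cite{rof}, its TV-L1 variant for impulsive noise \cite{tvl1}, and basis pursuit from Fourier data \cite{crt} have a common structure. The nonsmooth part of the objective is a sum over pixels, and the linear operators are diagonalized by the fast Fourier transform (FFT). Alternating minimization (AM) methods such as FTVd \cite{ftvd} exploit this by alternating a shrinkage with an FFT solve. One iteration on $N$ pixels costs $O(N\log N)$ operations. We ask whether the whole problem can be solved in nearly linear time for every choice of the kernels.

Our starting point is the symmetric AM algorithm of Lei and Xie \cite{leixie}. They observe that the solution of the linear subproblem is affine in the auxiliary variable, so that momentum needs no additional solve, and they obtain an $O(1/k^2)$ rate for the penalized problem. They also test general analysis operators and propose TV-L1 as a further application. For the original problem they state a bound of $O(\epsilon^{-1.5})$ iterations in which $N$ does not appear. Its proof takes the Euclidean Lipschitz constant of $\sum_i\|z_i\|_2$ to be $1$, whereas this constant is $\sqrt N$. With a suitable penalty parameter, their $O(1/k^2)$ rate gives relative error $\epsilon$ in $O(\sqrt N/\epsilon)$ iterations, that is, in $\widetilde O(N^{3/2}/\epsilon)$ operations. Here and below, $\widetilde O$ hides logarithmic factors.

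Several methods reduce the factor $\sqrt N$. Reweighted least squares \cite{cmmp,ev} solves $\ell_1$ regression with $\widetilde O(N^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ linear systems, but the FFT does not diagonalize these systems. Karmarkar, O'Carroll and Sidford \cite{kos} solve $\ell_2$-$\ell_1$ matrix games to accuracy $\delta$ with $\widetilde O(\delta^{-2/3})$ matrix-vector products, and Ouyang \cite{ouyang} obtains an $O(1/k^3)$ rate for convex quadratics on the $\ell_1$ ball. For Fourier basis pursuit one takes $\delta=\epsilon/\sqrt N$, which gives $\widetilde O(N^{4/3}\epsilon^{-2/3})$ operations for the products alone. Sherman's method \cite{sherman} is governed by an $\ell_1$ operator norm, which can be of order $\sqrt N$ for a Fourier projection. Nearly linear time sparse recovery is known under the restricted isometry property \cite{cosamp}. To our knowledge, no nearly linear worst-case bound was known for Fourier basis pursuit or for TV-L1 with a general blur, even for fixed $\epsilon$.

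The results are as follows. They concern periodic convolutions in fixed dimension with a bounded number of channels, count exact real operations, and hold with high probability.
\begin{itemize}
\item For a convex convolutional quadratic plus a smooth convex separable term, $T$ updates of a damped greedy coordinate descent can be carried out in $\widetilde O(N+T)$ operations (Theorem \ref{thm:greedy}).
\item For any convolution $D$, a sum of convex $1$-Lipschitz functions of the pixels of $Dx-b$ with simple proximal maps can be minimized to error $\epsilon U$ in $\widetilde O(N/\epsilon)$ operations. Here $U$ is a known bound on $\|Dx^*-b\|_1$ at a minimizer. A convolutional least squares term and equality constraints are allowed (Theorem \ref{thm:main}).
\item TV-L1 deblurring and Fourier basis pursuit can be solved to relative error $\epsilon$ in $\widetilde O(N/\epsilon)$ operations, with no such bound given (Corollary \ref{cor:rel}). Under an $\ell_1$ sharpness condition with a known constant, the dependence on $\epsilon$ is polylogarithmic (Corollary \ref{cor:sharp}).
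\end{itemize}

Most ingredients are known. Greedy deconvolution with cheap approximate updates between exact FFTs goes back to the CLEAN algorithm \cite{hogbom,clark}. Greedy coordinate descent was analyzed in the $\ell_1$ norm in \cite{nutini} and combined with search structures in \cite{dhillon}. Detecting large changes of a vector over dyadic time windows is a technique from interior point methods \cite{blss}. We also use the sparse FFT \cite{gms,hikp,ik} and the contracting proximal method of Doikov and Nesterov \cite{dn}. The new step is a halving rule that connects them. It keeps the squared Euclidean norm of the convolved displacement proportional to the length of a window, rather than to its square. The sparse FFT then processes the window in time nearly proportional to its length.

Section \ref{sec:pre} contains the preliminaries and Section \ref{sec:alg} the algorithm. We analyze it in Section \ref{sec:conv}, give the applications in Section \ref{sec:app}, and conclude in Section \ref{sec:end}.

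\section{Preliminaries}\label{sec:pre}
\subsection{The model}
Let $G=\Z_{n_1}\times\cdots\times\Z_{n_d}$ be a periodic grid with $N\ge2$ pixels. For $z:G\to\R^m$, let $|z_i|$ be the Euclidean norm at pixel $i$, and put
$$
\|z\|_1=\sum_i|z_i|,\qquad \|z\|_2^2=\sum_i|z_i|^2,\qquad \|z\|_\infty=\max_i|z_i|.
$$
A \emph{convolution} is a linear map between such spaces that commutes with the translations of $G$. At each frequency it acts by a small matrix, called its symbol. The dimension $d$ and all numbers of channels are fixed, and implied constants depend only on them. We study
\begin{equation}\label{model}
\min_{x:\ \cC x=c}\bigg\{\Phi(x):=\sum_{i\in G}h_i\big((Dx-b)_i\big)+\frac\mu2\|\cK x-f\|_2^2\bigg\},
\end{equation}
where $D,\cK,\cC$ are arbitrary convolutions and $\mu\ge0$.

\begin{assumption}\label{ass}
Each $h_i:\R^m\to\R$ is convex and $1$-Lipschitz, and its values and proximal maps can be computed in $O(1)$ operations. Problem \eqref{model} has a minimizer $x^*$, and a number $U>0$ with $\|Dx^*-b\|_1\le U$ is known.
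\end{assumption}

We write $\Phi^*=\Phi(x^*)$. If $h_i=|\cdot|$, then any positive upper bound on $\Phi^*$ can serve as $U$. With $\lambda=N/U$, replacing $(h_i,D,b,\mu)$ by $(\lambda h_i(\cdot/\lambda),\lambda D,\lambda b,\lambda\mu)$ multiplies $\Phi$ by $\lambda$. We may therefore normalize to $U=N$.

One operation means an exact arithmetic operation, comparison, rounding, evaluation of an elementary function, memory access, or draw of a uniform random integer in $\{0,\dots,N-1\}$. A Fourier transform of any size $n$ takes $O(n\log 2n)$ operations.

\subsection{The penalty decomposition}
For $\beta>0$, let $x(z)$ be a solution of the linear subproblem of AM,
\begin{equation}\label{xsub}
\phi(z):=\min_{x:\ \cC x=c}\bigg\{\frac\beta2\|Dx-b-z\|_2^2+\frac\mu2\|\cK x-f\|_2^2\bigg\}.
\end{equation}
Let $\cW=D^TD+\frac\mu\beta\cK^T\cK$, and let $\Pi$ be the orthogonal projection onto the null space of $\cC$. We can take $x(z)=x(0)+(\Pi\cW\Pi)^\dagger D^Tz$. Thus $\phi$ is quadratic, with Hessian $\beta M_0$, where
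$$
M_0=I-D(\Pi\cW\Pi)^\dagger D^T.
$$
This is a convolution, and $0\preceq M_0\preceq I$ because $\Pi\cW\Pi\succeq\Pi D^TD\Pi$. Its symbol, the point $x(z)$ and the gradient $\nabla\phi(z)$ can be computed in $O(N\log N)$ operations.

Let $H_i(\zeta)=\min_{\zeta'}\{h_i(\zeta')+\frac\beta2|\zeta-\zeta'|^2\}$. The gradient of this convex function is $\beta$-Lipschitz and is given by one proximal map, which is a shrinkage when $h_i=|\cdot|$. Define
$$
F(z):=\sum_iH_i(z_i)+\phi(z).
$$
Since $h_i$ is $1$-Lipschitz and $t\le\frac\beta2t^2+\frac1{2\beta}$, we have $H_i\le h_i\le H_i+\frac1{2\beta}$ and
$h_i(\zeta')\le H_i(\zeta)+\frac\beta2|\zeta'-\zeta|^2+\frac1\beta$. Hence
\begin{equation}\label{penalty}
F(Dx^*-b)\le\Phi^*,\qquad \Phi(x(z))\le F(z)+N/\beta\quad\text{for all }z.
\end{equation}

\subsection{Sparse convolution}
The convolution of a sparse vector is in general dense. Its large entries can still be found quickly if its Euclidean norm is small. The next lemma follows from standard sparse FFT techniques \cite{gms,hikp,ik}. We prove it in Section \ref{sec:sfft}, since we need arbitrary grid sizes and must also compute the Fourier samples.

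\begin{lemma}\label{lem:sfft}
Let $M$ be a convolution of Euclidean operator norm at most $1$, whose symbol is stored in a table. Let $S\ge1$, $\tau>0$ and $0<\eta<1$. Suppose that $\Delta$ is given as a list of at most $S$ pixels with their values, and that
$$
\|\Delta\|_1\le S\tau,\qquad \|M\Delta\|_2^2\le S\tau^2.
$$
Then, in $S\polylog(SN/\eta)$ operations, one can list the nonzero entries of a vector $w$ which satisfies $\|w-M\Delta\|_\infty\le\tau$ with probability at least $1-\eta$.
\end{lemma}

\section{An accelerated greedy algorithm}\label{sec:alg}
The inner algorithm treats functions of the form
\begin{equation}\label{Theta}
\Theta(v)=\tfrac12\langle v,Mv\rangle+\chi(v),\qquad \chi(v)=\sum_i\chi_i(v_i).
\end{equation}
Here $M$ is a convolution with $0\preceq M\preceq I$. Each $\chi_i$ is convex, with a $2$-Lipschitz gradient computable in $O(1)$ operations.

The algorithm repeatedly moves one pixel at which the gradient is large. To find such a pixel, it keeps the recent moves on a stack of records $(l,\Delta,w)$. A record of level $l$ represents $2^l$ consecutive updates, with total displacement $\Delta$ and a sparse estimate $w$ of $M\Delta$. Given a tolerance $\rho>0$, put
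$$
s=\rho/5,\qquad L=\lceil\log_2N\rceil,\qquad \tau=s/L.
$$
We write $\operatorname{Conv}_l(\Delta)$ for the output of Lemma \ref{lem:sfft} with $S=12\cdot2^lL^2$. Each call uses fresh randomness.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1: Damped greedy coordinate descent for \eqref{Theta}.}\\
Input a starting point $v$ and a tolerance $\rho>0$.
\begin{compactenum}[\bf Step 1.]
\item Set $\overline v=v$, compute $M\overline v$ by the FFT, and empty the stack.
\item Let $g=\nabla\chi(v)+M\overline v+\sum w$, where the sum is over the stack. If $\|g\|_\infty\le4s$, return $v$. Otherwise choose $i$ with $|g_i|>4s$. Let $\Delta$ equal $-sg_i/|g_i|$ at $i$ and zero elsewhere. Add $\Delta$ to $v$ and push $(0,\Delta,\operatorname{Conv}_0(\Delta))$.
\item While the top two records have the same level, say $l-1$, do the following. Remove them, let $\Delta$ be the sum of their displacements, and compute $w=\operatorname{Conv}_l(\Delta)$. If $\langle\Delta,w\rangle>5\cdot2^ls^2$, replace $(v,\Delta,w)$ by $(v-\Delta/2,\Delta/2,w/2)$. Push $(l,\Delta,w)$.
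\item If the top record has level $L$, go to Step 1. Otherwise go to Step 2.
\end{compactenum}}}
\bigskip

Step 3 contains the halving rule. The trivial bound on $\|M\Delta\|_2^2$ after $2^l$ updates is $4^ls^2$, which would make the sparse convolutions too expensive. However, if $\langle\Delta,M\Delta\rangle$ is large, then $\Theta$ is strongly curved along $\Delta$. Half of the displacement can then be undone without losing the guaranteed decrease.

The outer algorithm is an instance of the contracting proximal method \cite{dn}. It uses an entropy-like function, similar to that of \cite{ghs}, and its Bregman distance:
$$
\psi(v)=\sum_i\big((1+|v_i|)\log(1+|v_i|)-|v_i|\big),\qquad
B(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle.
$$
The Hessian of the $i$-th term has eigenvalues $1/(1+|v_i|)$ in the radial direction and $\log(1+|v_i|)/|v_i|$ in the other directions. It therefore lies between $I/(1+|v_i|)$ and $I$. For $0<\epsilon\le1$, set $\beta=8/\epsilon$, $\Lambda=\log(1+N)\ge1$, and
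$$
A_0=\frac1{\beta N},\qquad a_k=\min\Big\{A_{k-1},\sqrt{A_{k-1}/\beta}\Big\},\qquad A_k=A_{k-1}+a_k.
$$
Let $K$ be the first index with $A_K\ge\beta\Lambda$.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 2: An accelerated greedy algorithm for \eqref{model}.}\\
Normalize to $U=N$ and set $z^0=v^0=0$. For $k=1,\dots,K$:
\begin{compactenum}[\bf Step 1.]
\item Form $\Theta_k(v)=A_kF\big((A_{k-1}z^{k-1}+a_kv)/A_k\big)+B(v,v^{k-1})$.
\item Starting from $z^{k-1}$, apply Algorithm 1 to $\Theta_k$ with $\rho=\frac14,\frac18,\frac1{16},\dots$, each run starting from the previous output. Let $v^k$ be the output of the first run with $\rho\le1/(8K)$.
\item Set $z^k=(A_{k-1}z^{k-1}+a_kv^k)/A_k$.
\end{compactenum}
Return $x(z^K)$.}}
\bigskip

Since $\beta a_k^2/A_k\le1$, the function $\Theta_k$ has the form \eqref{Theta} with $M=(\beta a_k^2/A_k)M_0$. Its linear part is computed in $O(N\log N)$ operations and is included in $\chi$. In terms of AM, the image $x$ is implicitly minimized again after every change of a single pixel of $z$.

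\section{Convergence analysis}\label{sec:conv}
The first theorem bounds the cost of the inner algorithm.

\begin{theorem}\label{thm:greedy}
Let $\Theta$ be as in \eqref{Theta}, and let $0<\eta<1$. Suppose that the starting point satisfies $\Theta(v)-\inf\Theta\le\Gamma$ for a known $\Gamma$, and put $T=25\Gamma/\rho^2$. Run Algorithm 1 with failure probability $\eta/(2T+2)$ in each sparse convolution. With probability at least $1-\eta$, it returns a point with $\|\nabla\Theta(v)\|_\infty\le\rho$ after at most $T$ pixel updates and
$$
(N+T)\polylog\big((N+T)/\eta\big)
$$
operations.
\end{theorem}

From it we derive the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and let $0<\epsilon\le1$ and $0<\eta<1$. Algorithm 2 can be implemented so that, with probability at least $1-\eta$, it returns a point $x$ with
$$
\cC x=c,\qquad \Phi(x)-\Phi^*\le\epsilon U,
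$$
after at most
$$
\frac N\epsilon\,\polylog\Big(\frac N{\epsilon\eta}\Big)
$$
operations. The bound does not depend on the kernels of $D,\cK,\cC$, on $\mu$, or on the data.
\end{theorem}

\begin{remark}
Up to logarithmic factors, this is the cost of $1/\epsilon$ iterations of AM. It improves the bound $N^{3/2}/\epsilon$ by a factor $\sqrt N$, and the bound $N^{4/3}\epsilon^{-2/3}$ by a factor $(N\epsilon)^{1/3}$ when $\epsilon\ge1/N$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:greedy}}
At every visit to Step 2, the point $v$ equals $\overline v$ plus the displacements on the stack. Define the \emph{base} of a record to be $\overline v$ plus the displacements below it. Step 3 does not change the base of any record that stays on the stack.

\begin{lemma}\label{lem:inv}
As long as all previous sparse convolutions have succeeded, each call satisfies the hypotheses of Lemma \ref{lem:sfft}, and each record $(l,\Delta,w)$ with base $v^-$ has the following properties:
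\begin{compactenum}[\rm(a)]
\item $\Delta$ has at most $2^l$ nonzero pixels, and $\|\Delta\|_1\le2^ls$;
\item $\Theta(v^-+\Delta)\le\Theta(v^-)-2^ls^2$;
\item $\langle\Delta,M\Delta\rangle\le6\cdot2^ls^2$;
\item $\|w-M\Delta\|_\infty\le\tau$.
\end{compactenum}
\end{lemma}

\begin{proof}
We argue by induction on the creation of records. Since $M^2\preceq M$, property (a) and the bound
\begin{equation}\label{twelve}
\langle\Delta,M\Delta\rangle\le12\cdot2^ls^2
\end{equation}
imply the hypotheses of Lemma \ref{lem:sfft} with $S=12\cdot2^lL^2$.

At Step 2 the levels on the stack are distinct and less than $L$. By (d),
\begin{equation}\label{graderr}
\|g-\nabla\Theta(v)\|_\infty\le L\tau=s.
\end{equation}
The new displacement therefore satisfies $\langle\nabla\Theta(v),\Delta\rangle\le-3s^2$. As $\nabla\Theta$ is $3$-Lipschitz, the update decreases $\Theta$ by at least $3s^2-\frac32s^2\ge s^2$. Also $\langle\Delta,M\Delta\rangle\le s^2$. This proves the claims for a record of level $0$.

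Now let $\Delta=\Delta'+\Delta''$ be formed in Step 3 from two records of level $l-1$. The base of the upper record is the end point of the lower one. Hence (a) and (b) hold for $\Delta$ by addition. Moreover,
$$
\langle\Delta,M\Delta\rangle\le2\langle\Delta',M\Delta'\rangle+2\langle\Delta'',M\Delta''\rangle,
$$
so \eqref{twelve} holds and the call is valid. If it succeeds, then
$$
|\langle\Delta,w\rangle-\langle\Delta,M\Delta\rangle|\le\tau\|\Delta\|_1\le2^ls^2.
$$
If there is no halving, this gives (c). Otherwise it gives $\langle\Delta,M\Delta\rangle\ge4\cdot2^ls^2$, and the convexity of $\chi$ yields
\begin{align*}
\Theta(v^-+\Delta/2)&\le\tfrac12\Theta(v^-)+\tfrac12\Theta(v^-+\Delta)-\tfrac18\langle\Delta,M\Delta\rangle\\
&\le\Theta(v^-)-2^{l-1}s^2-2^{l-1}s^2.
\end{align*}
Thus (b) holds for $\Delta/2$. Halving preserves (a) and (d). It divides the left side of \eqref{twelve} by $4$, which gives (c).
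\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
The stack evolves as a binary counter, so $t$ updates create at most $t/2^l$ records of level $l$. The first $\lfloor T\rfloor+1$ updates thus involve at most $2T+2$ calls. Conditionally on the past, each valid call fails with probability at most $\eta/(2T+2)$. By Lemma \ref{lem:inv}, all these calls succeed with probability at least $1-\eta$. Assume that they do.

Sum (b) over the completed records of level $L$ and the records on the stack. This shows that $\Theta$ has decreased by at least $ts^2$ after $t$ updates and their merges. Hence there are at most $\Gamma/s^2=T$ updates. At termination, \eqref{graderr} gives $\|\nabla\Theta(v)\|_\infty\le5s=\rho$.

We store $v$ and $g$ as arrays, and keep a doubly linked list of the pixels with $|g_i|>4s$. Creating or removing a record affects these data only on the supports of its $\Delta$ and $w$. By Lemma \ref{lem:sfft}, a record of level $l$ costs $2^l\polylog((N+T)/\eta)$ operations in total. Each of the $L+1$ levels therefore costs $T\polylog((N+T)/\eta)$. Step 1, including the rebuilding of $g$ and the list, costs $O(N\log N)$. It is executed at the start and then once in every $2^L\ge N$ updates. Adding these costs proves the theorem.
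\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We work with $U=N$ and put $u=Dx^*-b$, so that $\|u\|_2\le\|u\|_1\le N$. Define
$$
\cE(z)=F(z)-\Phi^*+N/\beta,\qquad R=33N\Lambda.
$$
By \eqref{penalty},
\begin{equation}\label{E}
0\le\Phi(x(z))-\Phi^*\le\cE(z),\qquad \cE(u)\le N/\beta.
\end{equation}
On the segment between $v_i$ and $v_i'$ the norm is at most $\min\{|v_i|,|v_i'|\}+|v_i-v_i'|$. The Hessian bound for $\psi$ and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{pinsker}
B(v,v')\ge\frac{r^2}{2\big(N+\min\{\|v\|_1,\|v'\|_1\}+r\big)},\qquad r=\|v-v'\|_1.
\end{equation}

\begin{lemma}\label{lem:outer}
Let $0\le k\le K$, and suppose that $\|\nabla\Theta_j(v^j)\|_\infty\le1/(8K)$ for $1\le j\le k$. Then
$$
A_k\cE(z^k)\le8N\Lambda,\qquad \|v^k\|_1\le R,\qquad \|z^k\|_1\le R.
$$
\end{lemma}

\begin{proof}
Put $r_j=\|v^j-u\|_1$. We have
$\nabla\Theta_j(v^j)=a_j\nabla F(z^j)+\nabla\psi(v^j)-\nabla\psi(v^{j-1})$.
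Convexity of $F$ and the three-point identity for $B$ give
\begin{align*}
A_j\cE(z^j)-A_{j-1}\cE(z^{j-1})-a_j\cE(u)&\le a_j\langle\nabla F(z^j),v^j-u\rangle\\
&\le B(u,v^{j-1})-B(u,v^j)+\frac{r_j}{8K}.
\end{align*}
Using $x^*$ in \eqref{xsub} shows that $F(0)\le\Phi^*+N+\beta N^2/2$, and hence $A_0\cE(0)\le N$. Further, $B(u,0)=\psi(u)\le N\Lambda$ and $A_K\le2A_{K-1}\le2\beta\Lambda$. Summing over $j$ and using \eqref{E}, we obtain
\begin{equation}\label{potential}
A_k\cE(z^k)+B(u,v^k)\le4N\Lambda+\tfrac18\max_{0\le j\le k}r_j.
\end{equation}
The same inequality holds for all smaller indices.

Suppose that $j$ is the first index with $r_j>32N\Lambda$. Then \eqref{pinsker} gives $B(u,v^j)\ge r_j/4$. Since $\cE\ge0$, inequality \eqref{potential} at index $j$ gives $r_j/8\le4N\Lambda$, a contradiction. Hence every $r_j$ is at most $32N\Lambda$. The first two claims follow. The third holds because $z^k$ is a convex combination of $v^0,\dots,v^k$.
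\end{proof}

\begin{lemma}\label{lem:inner}
As long as the previous runs have succeeded, every run of Algorithm 1 within Algorithm 2 starts at a point with $\Theta_k(v)-\min\Theta_k\le C\rho^2N\Lambda^2$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
If $\|v\|_1\le R$, then $0\le\psi(v)\le R\log(1+R)$ and $\|\nabla\psi(v)\|_\infty\le\log(1+R)$. Since $\cE\ge0$, $B\ge0$ and $A_k\le2A_{k-1}$, Lemma \ref{lem:outer} gives
$$
\Theta_k(z^{k-1})-\inf\Theta_k\le A_k\cE(z^{k-1})+B(z^{k-1},v^{k-1})\le16N\Lambda+3R\log(1+R).
$$
This proves the claim for the run with $\rho=1/4$.

The function $\Theta_k$ is coercive, so it has a minimizer $\widehat v$. This point is an admissible choice of $v^k$ in Lemma \ref{lem:outer}, and hence $\|\widehat v\|_1\le R$. A later run starts at a point $v$ with $\|\nabla\Theta_k(v)\|_\infty\le2\rho\le1/4$. Put $r=\|v-\widehat v\|_1$. Since $\Theta_k-\psi$ is convex, \eqref{pinsker} gives
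$$
\frac{r^2}{2(N+R+r)}\le B(v,\widehat v)\le\Theta_k(v)-\Theta_k(\widehat v)\le2\rho r.
$$
It follows that $r\le4\rho(N+R)+r/2$. Therefore $\Theta_k(v)-\Theta_k(\widehat v)\le16\rho^2(N+R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The number $A_k$ doubles until it reaches $1/\beta$, which takes at most $L$ steps. After that,
$$
\sqrt{A_k}-\sqrt{A_{k-1}}=\frac{a_k}{\sqrt{A_k}+\sqrt{A_{k-1}}}\ge\frac1{3\sqrt\beta}.
$$
Thus $K\le L+3\beta\sqrt\Lambda+1=O(\Lambda/\epsilon)$, and Algorithm 1 is run $O(K\log 2K)$ times. Divide the failure probability $\eta$ equally among these runs. By Lemma \ref{lem:inner}, Theorem \ref{thm:greedy} applies to each with $T=O(N\Lambda^2)$. This gives the operation count. When all runs succeed, \eqref{E} and Lemma \ref{lem:outer} give
$$
\Phi(x(z^K))-\Phi^*\le\frac{8N\Lambda}{A_K}\le\frac{8N}\beta=\epsilon U.
$$
The point $x(z^K)$ is feasible by its definition.
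\end{proof}

\subsection{Proof of Lemma \ref{lem:sfft}}\label{sec:sfft}
It suffices to estimate one real channel $y$ of $M\Delta$ to accuracy $\tau$, since we may replace $(S,\tau,\eta)$ by $(mS,\tau/\sqrt m,\eta/m)$. We construct a trial whose error at any fixed pixel is at most $\tau$ with probability at least $2/3$. The pixelwise median of $O(\log(N/\eta))$ independent trials then proves the lemma, by Hoeffding's inequality and a union bound.

Identify $G$ with the subgroup of the torus $(\R/\Z)^d$ formed by the points whose $a$-th coordinate is a multiple of $1/n_a$. Let $\|\theta\|$ be the distance from $\theta$ to $0$ in the maximum norm of the torus. Write $\e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\widehat y(\xi)=\sum_jy_j\e(-\xi\cdot j)$ for $\xi\in\Z_N^d$.

\smallskip
\emph{Hashing.} Draw $\omega\in\Z_N^d$ and $\Sigma\in GL_d(\Z_N)$ uniformly and independently. We use the elementary bound $\prod_{p\mid N}(1-1/p)\ge1/(L+1)$, where $p$ runs over primes. It shows that a random matrix is invertible with probability $\Omega(1/L)$. Hence $O(L)$ attempts produce $\Sigma$ with probability at least $8/9$. If they do not, the trial returns zero.

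Let $j\in G$ have order $r>1$. Then $\Sigma j$ is uniform among the points of order exactly $r$, whose number is $r^d\prod_{p\mid r}(1-p^{-d})\ge r^d/(L+1)$. None of them has norm at most $t$ if $rt<1$, and at most $(3rt)^d$ do otherwise. Thus
\begin{equation}\label{hash}
\Pr\big(\|\Sigma j\|\le t\big)\le3^d(L+1)t^d\qquad(t>0).
\end{equation}

Let $q$ be the least integer with $q^d\ge C_1SL^2$, where $C_1$ is a sufficiently large constant. Define
$$
\kappa(\theta)=\prod_{a=1}^d\bigg(\frac1q\sum_{n=0}^{q-1}\e(n\theta_a)\bigg)^{d}=\sum_{t\in\{0,\dots,dq-1\}^d}c_t\,\e(t\cdot\theta).
$$
The $c_t$ are nonnegative and sum to $1$. The formula for a geometric sum gives
$$
|\kappa(\theta)|\le\min\{1,(2q\|\theta\|)^{-d}\},\qquad
|\kappa(\theta)|\ge\kappa_0:=(2/\pi)^{d^2}\ \text{ if }\|\theta\|\le\frac1{2q}.
$$
Let $Q$ be the grid of spacing $1/(dq)$ on the torus. Let $\theta(j)\in Q$ be the nearest point to $\Sigma j$, with ties broken by a fixed rule. For $\theta\in Q$, put
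\begin{equation}\label{bucket}
Y_\sigma(\theta)=\sum_tc_t\,\widehat y(\omega+\sigma+\Sigma^Tt)\,\e(t\cdot\theta)
=\sum_jy_j\,\e(-(\omega+\sigma)\cdot j)\,\kappa(\theta-\Sigma j).
\end{equation}
We use the $O(L)$ shifts $\sigma=0$ and $\sigma=2^l\mathbf e_a$, where $0\le l\le L$ and $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors.

\smallskip
\emph{Computing the samples.} We use the Taylor series form of the nonuniform FFT \cite{ad}. Write $\Sigma j=\theta(j)+o_j$, where the coordinates of $o_j$ have size at most $1/(2dq)$. Then
$$
\widehat\Delta(\omega+\sigma+\Sigma^Tt)=\sum_j\Delta_j\,\e(-(\omega+\sigma)\cdot j)\,\e(-t\cdot\theta(j))\,\e(-t\cdot o_j).
$$
Since $|2\pi t\cdot o_j|\le\pi d$, replacing the last factor by its Taylor polynomial of degree $P-1$ causes an error of at most $S\tau(\pi d)^P/P!$. This is at most $\kappa_0\tau/20$ for some $P=O(\log 2S)$. The polynomial has at most $P^d$ monomials $t^\alpha o_j^\alpha$. For each monomial, the sums for all $t$ are obtained from one pass over $\Delta$ and one FFT on $Q$. We multiply by the tabulated symbol and apply one more FFT on $Q$. This computes every $Y_\sigma(\theta)$ with error at most $\kappa_0\tau/20$, in $S\polylog(SN)$ operations in total.

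\smallskip
\emph{Isolation.} Fix a pixel $i$, and let $\nu_\sigma$ be the contribution of the pixels $j\ne i$ to $Y_\sigma(\theta(i))$. For such $j$,
$$
|\kappa(\theta(i)-\Sigma j)|^2\le\min\{1,(q\|\Sigma(i-j)\|)^{-2d}\}.
$$
By \eqref{hash}, the expectation of the right side is at most $3^d(L+1)q^{-d}\int_0^1\lambda^{-1/2}\,d\lambda$. Averaging over $\omega$ removes all cross terms in $|\nu_\sigma|^2$, so
$$
\mathbb E|\nu_\sigma|^2\le2\cdot3^d(L+1)q^{-d}S\tau^2.
$$
For large $C_1$, Markov's inequality and a union bound show that, with probability at least $3/4$, all the $\nu_\sigma$ have modulus at most $\kappa_0\tau/20$. On this event the computed values satisfy
\begin{equation}\label{isolated}
\big|\widetilde Y_\sigma(\theta(i))-y_i\,\e(-(\omega+\sigma)\cdot i)\,\kappa(\theta(i)-\Sigma i)\big|\le\kappa_0\tau/10\quad\text{for all }\sigma.
\end{equation}

\smallskip
\emph{Decoding.} Suppose that \eqref{isolated} holds and $|y_i|>\tau$. Then the argument of $\widetilde Y_0/\widetilde Y_{2^l\mathbf e_a}$ at $\theta(i)$ measures $2^li_a$ modulo $1$, with error at most $\pi^{-1}\arcsin(1/10)<1/30$. Start with the measurement for $l=L$ and work downwards. An estimate of $2^{l+1}i_a$ has two halves modulo $1$, at distance $1/2$ from each other. The one nearer to the measurement of $2^li_a$ estimates $2^li_a$ with half the previous error. At $l=0$ the error is less than $1/(2N)$, and rounding recovers $i_a$.

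The trial applies this procedure at every $\theta\in Q$ at which the computed values are nonzero. If it obtains a pixel $j$ with $\theta(j)=\theta$, it assigns to $j$ the real part of
$$
\widetilde Y_0(\theta)\,\e(\omega\cdot j)/\kappa(\theta-\Sigma j).
$$
All other pixels receive zero. Under \eqref{isolated}, pixel $i$ either receives an estimate with error at most $\tau/10$, or receives zero and has $|y_i|\le\tau$. The trial thus succeeds at $i$ with probability at least $\frac89\cdot\frac34=\frac23$. Decoding costs $O(Lq^d)$ operations, which completes the proof. \qed

\section{Applications}\label{sec:app}
\subsection{TV-L1 deblurring and Fourier basis pursuit}
Without the quadratic term, the number $U$ need not be supplied.

\begin{corollary}\label{cor:rel}
Let $0<\epsilon\le1$ and $0<\eta<1$. For each problem below, a feasible point whose value is at most $1+\epsilon$ times the optimum can be computed, with probability at least $1-\eta$, in $\epsilon^{-1}N\polylog(N/(\epsilon\eta))$ operations. Here $\nabla$ is the periodic discrete gradient.
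\begin{compactenum}[\rm(i)]
\item Minimize $\|\nabla x\|_1+\lambda\|\cK x-f\|_1$, for any convolution $\cK$ and any $\lambda>0$.
\item Minimize $\|x\|_1$ over real or complex $x$ whose discrete Fourier coefficients take prescribed consistent values on an arbitrary set of frequencies.
\item Minimize $\|Dx-b\|_1$ subject to consistent constraints $\cC x=c$, for any convolutions $D$ and $\cC$.
\end{compactenum}
\end{corollary}

\begin{proof}
Problem (ii) is a case of (iii), with a complex image regarded as two real channels. For (i), stack $\nabla$ and $\lambda\cK$ into $D$, and take $b=(0,\lambda f)$ and $h_i(\zeta,\zeta')=(|\zeta|+|\zeta'|)/\sqrt2$. Each problem is then, up to a constant factor, of the form \eqref{model} with $\mu=0$ and $1$-Lipschitz norms $h_i$ satisfying $\frac12|\cdot|\le h_i\le|\cdot|$. In particular, the minimum is attained.

The least squares solution $x^0=x(0)$ satisfies
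$$
\Phi(x^0)\le\sqrt N\|Dx^0-b\|_2\le\sqrt N\|Dx^*-b\|_2\le2\sqrt N\,\Phi^*.
$$
If $\Phi(x^0)=0$ we are done. Otherwise, given $x^j$, apply Theorem \ref{thm:main} with $U=2\Phi(x^j)$ and accuracy $1/8$. This gives $\Phi(x^{j+1})\le\Phi^*+\Phi(x^j)/4$. After $O(\log N)$ such runs, $\Phi(x^j)\le2\Phi^*$. One more run with accuracy $\epsilon/4$ finishes the proof, the failure probability being divided equally among the runs.
\end{proof}

\subsection{High accuracy under sharpness}
\begin{corollary}\label{cor:sharp}
Let the $h_i$ be as in Assumption \ref{ass}. Suppose that, for a minimizer $x^*$ and a known $\gamma\in(0,1]$,
$$
\Phi(x)-\Phi^*\ge\gamma\|D(x-x^*)\|_1\quad\text{whenever }\cC x=c.
$$
Suppose also that a feasible $x^0$ and a positive bound $\Gamma\ge\Phi(x^0)-\Phi^*$ are given. For $\epsilon,\eta\in(0,1)$, a feasible point with error at most $\epsilon\Gamma$ can be computed, with probability at least $1-\eta$, in $\gamma^{-1}N\polylog(N/(\gamma\epsilon\eta))$ operations.
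\end{corollary}

\begin{proof}
Let $x^j$ be feasible with error at most $2^{-j}\Gamma$. Replace $b$ by $Dx^j$, and translate the $h_i$ so that $\Phi$ is unchanged. Assumption \ref{ass} then holds with $U=2^{-j}\Gamma/\gamma$. Theorem \ref{thm:main} with accuracy $\gamma/2$ halves the error bound. Repeat this $\lceil\log_2(1/\epsilon)\rceil$ times.
\end{proof}

For example, consider Fourier basis pursuit with data from a signal $x^*$ supported on $J$. Suppose that $\|v_J\|_1\le\vartheta\|v_{J^c}\|_1$ for all $v$ in the null space of the measurements, where $\vartheta<1$. Then
$$
\|x^*+v\|_1-\|x^*\|_1\ge\|v_{J^c}\|_1-\|v_J\|_1\ge\frac{1-\vartheta}{1+\vartheta}\|v\|_1.
$$
Thus the null space property with a known fixed constant suffices for recovery to any inverse polynomial accuracy in $\widetilde O(N)$ operations. No restricted isometry property is needed.

\section{Conclusions}\label{sec:end}
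We have shown that the periodic convolutional model \eqref{model} can be solved to error $\epsilon U$ in $\widetilde O(N/\epsilon)$ operations by a randomized algorithm, uniformly over all kernels. The method keeps the penalty decomposition of AM, but evaluates the response of the linear subproblem only where, and only as accurately as, the next pixel update requires.

The result is a complexity bound in exact arithmetic. We have not optimized the logarithmic factors or tested the algorithm numerically, and we make no claim about its speed at usual image sizes. Non-Lipschitz pixelwise terms, such as the Poisson likelihood, are not covered. We also do not know whether a deterministic algorithm can attain the same bound.

\begin{thebibliography}{99}
\bibitem{ad} C. Anderson and M. D. Dahleh, Rapid computation of the discrete Fourier transform, \emph{SIAM J. Sci. Comput.} 17 (1996).
\bibitem{blss} J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time, \emph{STOC}, 2020.
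\bibitem{crt} E. J. Cand\`es, J. Romberg and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, \emph{IEEE Trans. Inform. Theory} 52 (2006).
\bibitem{cmmp} H. H. Chin, A. Madry, G. L. Miller and R. Peng, Runtime guarantees for regression problems, \emph{ITCS}, 2013.
\bibitem{clark} B. G. Clark, An efficient implementation of the algorithm CLEAN, \emph{Astron. Astrophys.} 89 (1980).
\bibitem{dhillon} I. S. Dhillon, P. Ravikumar and A. Tewari, Nearest neighbor based greedy coordinate descent, \emph{NIPS}, 2011.
\bibitem{dn} N. Doikov and Yu. Nesterov, Contracting proximal methods for smooth convex optimization, \emph{SIAM J. Optim.} 30 (2020).
\bibitem{ev} A. Ene and A. Vladu, Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares, arXiv:1902.06391, 2019.
\bibitem{ghs} U. Ghai, E. Hazan and Y. Singer, Exponentiated gradient meets gradient descent, \emph{ALT}, 2020.
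\bibitem{gms} A. C. Gilbert, S. Muthukrishnan and M. Strauss, Improved time bounds for near-optimal sparse Fourier representations, \emph{Proc. SPIE Wavelets XI}, 2005.
\bibitem{hikp} H. Hassanieh, P. Indyk, D. Katabi and E. Price, Nearly optimal sparse Fourier transform, \emph{STOC}, 2012.
\bibitem{hogbom} J. A. H\"ogbom, Aperture synthesis with a non-regular distribution of interferometer baselines, \emph{Astron. Astrophys. Suppl.} 15 (1974).
\bibitem{ik} P. Indyk and M. Kapralov, Sample-optimal Fourier sampling in any constant dimension, \emph{FOCS}, 2014.
\bibitem{kos} I. Karmarkar, L. O'Carroll and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347, 2026.
\bibitem{leixie} Y. Lei and J. Xie, A symmetric alternating minimization algorithm for total variation minimization, arXiv:2002.09180, 2020.
\bibitem{cosamp} D. Needell and J. A. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, \emph{Appl. Comput. Harmon. Anal.} 26 (2009).
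\bibitem{nutini} J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke, Coordinate descent converges faster with the Gauss--Southwell rule than random selection, \emph{ICML}, 2015.
\bibitem{ouyang} Y. Ouyang, An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball, arXiv:2609.10314, 2026.
\bibitem{rof} L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, \emph{Physica D} 60 (1992).
\bibitem{sherman} J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, \emph{STOC}, 2017.
\bibitem{ftvd} Y. Wang, J. Yang, W. Yin and Y. Zhang, A new alternating minimization algorithm for total variation image reconstruction, \emph{SIAM J. Imaging Sci.} 1 (2008).
\bibitem{tvl1} J. Yang, Y. Zhang and W. Yin, An efficient TVL1 algorithm for deblurring multichannel images corrupted by impulsive noise, \emph{SIAM J. Sci. Comput.} 31 (2009).
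\end{thebibliography}
\end{document}
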